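# A Simple Proof of the Hardness of Reconstructing Multivariate Polynomials over Finite Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gopalan, Khot and Saket proved that, given labeled points over $\mathbb{F}[2]$, it is NP-hard to tell whether some linear polynomial fits a $1-\varepsilon$ fraction of them or no polynomial of degree $d$ fits more than a $1-2^{-d}+\delta$ fraction. We give a short proof of this theorem, and of its extension to every finite field, by a direct deterministic reduction from 3SAT.

Each labeled point is a linear combination of products of linear forms, taken modulo the equations of the formula. The analysis consists of two inductions in linear algebra. It uses no PCPs, dictatorship tests, expanders or Fourier analysis, and no earlier hardness of approximation result.

## 1 Introduction

Polynomial reconstruction asks for a low-degree polynomial that fits as many as possible of a given list of point-value pairs. Gaussian elimination finds a perfect fit when one exists. Gopalan, Khot and Saket [GKS10] showed that any constant rate of adversarial noise makes the problem NP-hard, even when the data come from a linear polynomial and the algorithm may answer with a polynomial of any constant degree. In the language of learning theory, it is hard to learn parities agnostically with low-degree polynomials as hypotheses. This paper gives an elementary proof of their theorem.

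### 1.1 Earlier Proofs

**Label Cover:** The case $d=1$ follows from the work of Håstad [Hås01]. The proof for general $d$ in [GKS10] rests on the PCP theorem and parallel repetition. It passes to a hypergraph version of Label Cover, analyzes a dictatorship test, enforces consistency by folding, and decodes labels from vertex covers of hypergraphs of monomials.

**Minimum Distance:** Khot [Kho08] found a different reduction over $\mathbb{F}[2]$, with the optimal soundness $\frac12+\delta$. It is presented by Bhattacharyya, Gadekar, Ghoshal and Saket [BGGS16, Appendix B]. It starts from the hardness of approximating the minimum distance of a code. It boosts the gap with an expander, so that NO instances become small-bias distributions, and then applies Viola's theorem [Vio09] that a sum of $d$ such distributions fools polynomials of degree $d$.

**Minimum Distance without PCPs:** The hardness proof for minimum distance was simplified by Austrin and Khot [AK14], and freed from the PCP theorem by Bhattiprolu, Guruswami, Lee and Ren [BGR25, BGLR25]. The latter embed a system of quadratic equations in the tensor square of a balanced code, get a small gap by comparing matrices of rank one and of higher rank, and enlarge the gap by tensor powers. Their reduction followed by Khot's is the simplest earlier route to the theorem that we know, and it already avoids PCPs.

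### 1.2 Our Results

An instance of PolyRec$(d,N)$ over the field $\mathbb{F}[q]$ is a list of pairs $\langle \mathbf{x},f(\mathbf{x})\rangle\in\mathbb{F}[q]^N\times\mathbb{F}[q]$. A point may occur several times, always with the same label. The *agreement* of a polynomial $P$ is the fraction of the list on which $P(\mathbf{x})=f(\mathbf{x})$. Linear polynomials have no constant term. The parameters $q$, $d\ge1$ and $\varepsilon,\delta>0$ are arbitrary constants. We prove the two main theorems of [GKS10].

**Theorem 1** *For* PolyRec$(d,N)$ *over $\mathbb{F}[2]$, telling the following two cases apart is* NP*-hard.*

1. YES INSTANCE: *Some linear polynomial has agreement at least $1-\varepsilon$.*
2. NO INSTANCE: *All polynomials of degree at most $d$ have agreement at most $1-2^{-d}+\delta$.*

For general $q$, write $d=a(q-1)+b$ with $0\le b<q-1$, and put $s(d,q)=1-(q-b)/q^{a+1}$.

**Theorem 2** *For* PolyRec$(d,N)$ *over $\mathbb{F}[q]$, telling the following two cases apart is* NP*-hard.*

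1. YES INSTANCE: *Some linear polynomial has agreement at least $1-\varepsilon$.*
2. NO INSTANCE: *All polynomials of degree at most $d$ have agreement at most $s(d,q)+\delta$.*

Since $s(d,2)=1-2^{-d}$, Theorem 1 is a special case of Theorem 2, and we treat all fields at once. The only outside results we use are the NP-hardness of 3SAT, the Schwartz–Zippel lemma and the Chernoff bound.

Compared with the route through minimum distance, the proof is simpler in two places. One induction (Lemma 4) produces an arbitrarily large gap directly from the clauses. It replaces the passage to quadratic equations, the tensor code, the analysis by rank and the tensor powers. A second induction (Lemma 6) goes from that gap to degree $d$. It replaces both the boosting to small bias and Viola's theorem. We make no attempt to optimize the exponent of the running time.

The simpler reduction loses nothing in soundness. Appendix A, which is not needed for Theorems 1 and 2, shows that it also attains the optimal bound $1/q+\delta$.

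## 2 Overview of the Reduction

Take $q=2$ in this section. We write the formula as a system of homogeneous equations, and let $W$ be the space of forms of degree $r$ modulo these equations, for a large constant $r$.

**Products of Linear Forms:** Let $z\in W$ be a product of $r$ random linear forms. If the formula has a satisfying assignment, the forms that vanish there make up a hyperplane of $W$, and $z$ leaves this hyperplane with probability at most $(1/2)^r$. If the formula is unsatisfiable, we show that $z$ leaves *every* hyperplane with probability at least $(2/3)^r/9$.

**Random Spans:** Now take the span of many such products, far more than $(3/2)^r$ but far fewer than $2^r$. In the first case, the span almost always lies in the hyperplane. In the second case, any fixed nonzero function of degree $d$ is almost always nonzero somewhere on the span, and hence on a $2^{-d}$ fraction of it. We pick a random element of the span, and use one of its coordinates as the label and the others as the point.

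**Sources of the Ideas:** Our random linear forms are the powering construction of Alon, Goldreich, Håstad and Peralta [AGHP92]. The gap comes from the fact that two independent codewords of a balanced code have a larger joint support than one. This is also what drives [BGR25, BGLR25], following [AK14]. Imposing all low-degree multiples of the equations as linear constraints is a standard device, used for hardness by Khot and Saket [KS14] and by Guruswami, Ren and Tang [GRT26]. Our encoding of 3SAT is the one in [GRT26].

Adding independent samples to defeat higher degrees is Khot's idea. Taking one derivative per summand comes from [BV07, Lov08, Vio09], and Lemma 6 is an elementary hitting-set analogue of those results. From [GKS10] we keep two devices: folding, which here means passing to a quotient and reading one coordinate as the label, and applying Schwartz–Zippel inside a random subspace.

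## 3 Products of Linear Forms

Write $\mathbb{F}=\mathbb{F}[q]$, and let $R_k$ be the space of homogeneous polynomials (*forms*) of degree $k$ in $X_0,\dots,X_n$ over $\mathbb{F}$. Put
$$\theta=1-\frac1q,\qquad \rho=1-\frac{2}{3q}.$$
Thus $\theta<\rho$, and for $q=2$ these numbers are $1/2$ and $2/3$.

### 3.1 One Linear Form

A uniformly random linear form would suit our analysis, but we need a sample space of polynomial size. Let $K$ be the smallest extension field of $\mathbb{F}$ with $|K|\ge 6qn$. Choose $\alpha\in K$ and an $\mathbb{F}$-linear map $T:K\to\mathbb{F}$ uniformly and independently. From now on, a *random linear form* means
$$\ell=\sum_{i=0}^n T(\alpha^i)X_i .$$
There are $|K|^2=O(n^2)$ choices of $(\alpha,T)$, and they can be listed in polynomial time.

**Lemma 3** *A random linear form $\ell$ has the following properties.*

1. *$\Pr[\ell(\mathbf{a})\ne0]\le\theta$ for every $\mathbf{a}\in\mathbb{F}^{n+1}$.*
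2. *$\Pr[\ell\notin V]\ge 1/3$ for every proper subspace $V$ of $R_1$.*
3. *$\Pr[\ell\notin V]\ge\rho$ for every subspace $V$ of $R_1$ of codimension at least $2$.*

**Proof:** We have $\ell(\mathbf{a})=T(\sum_i a_i\alpha^i)$. If $\mathbf{a}\neq\mathbf{0}$, the sum vanishes for at most $n$ values of $\alpha$, and for every other $\alpha$ its image under $T$ is uniform in $\mathbb{F}$. Hence
$$\Big(1-\frac1{6q}\Big)\theta\ \le\ \Pr[\ell(\mathbf{a})\ne0]\ \le\ \theta\qquad\text{for all }\mathbf{a}\ne\mathbf{0}. \tag{1}$$
This gives Part 1. It also gives Part 2, since the forms in a proper subspace have a common zero $\mathbf{a}\ne\mathbf{0}$.

In Part 3, the forms in $V$ vanish at two linearly independent points $\mathbf{a},\mathbf{b}$. Consider the $q+1$ points $\mathbf{b}$ and $\mathbf{a}+c\mathbf{b}$, $c\in\mathbb{F}$. Any linear form is nonzero on at most $q$ of them, and a form in $V$ is nonzero on none. Summing (1) over these points gives
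$$\Pr[\ell\notin V]\ \ge\ \frac{q+1}{q}\Big(1-\frac1{6q}\Big)\theta\ =\ \Big(1-\frac1{6q}\Big)\Big(1-\frac1{q^2}\Big)\ \ge\ 1-\frac1{6q}-\frac1{2q}\ =\ \rho. \qquad ∎$$

### 3.2 Products Modulo a Formula

Let $\varphi$ be a 3CNF formula on variables $v_1,\dots,v_n$. Its *equations* are the following forms, each of degree at most $3$.

- For each variable $v_i$, take $X_i(X_i-X_0)$.
- For each clause, take the product of $X_0-X_i$ over its literals $v_i$ and of $X_i$ over its literals $\neg v_i$.

A common zero $\mathbf{a}$ of the equations with $a_0=0$ must be $\mathbf{0}$. The common zeros with $a_0=1$ are exactly the satisfying assignments. By homogeneity, if $\varphi$ is unsatisfiable then $\mathbf{0}$ is the only common zero.

Let $I_k\subseteq R_k$ be the span of the multiples of the equations that lie in $R_k$.

**Lemma 4** *Suppose that $\varphi$ is unsatisfiable. For every subspace $H$ with $I_k\subseteq H\subsetneq R_k$, independent random linear forms $\ell_1,\dots,\ell_k$ satisfy*
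$$\Pr[\ell_1\cdots\ell_k\notin H]\ \ge\ \rho^k/9 .$$

**Proof:** Let $p_k$ be the minimum of this probability over all such $H$, with $p_k=1$ if there is no such $H$. The empty product is $1$, so $p_0=1$. It suffices to show that $p_k\ge p_{k-1}/3$ for $k=1,2$, and that $p_k\ge\rho\, p_{k-1}$ for $k\ge3$.

Given $H$, consider the subspace
$$V=\{\ell\in R_1 : \ell R_{k-1}\subseteq H\}.$$
If $\ell_k\notin V$, then $\{h\in R_{k-1}: h\ell_k\in H\}$ is a proper subspace of $R_{k-1}$ containing $I_{k-1}$. Therefore
$$\Pr[\ell_1\cdots\ell_k\notin H]\ \ge\ \Pr[\ell_k\notin V]\cdot p_{k-1}.$$
Since $H\ne R_k$, the subspace $V$ is proper. By Lemma 3, it remains to show that $V$ does not have codimension $1$ when $k\ge3$.

Suppose that it does. Choose linear coordinates $Y_0,\dots,Y_n$ on $\mathbb{F}^{n+1}$ with $Y_1,\dots,Y_n\in V$. Then $H$ contains every monomial of degree $k$ in these coordinates, except possibly $Y_0^k$. As $\varphi$ is unsatisfiable, some equation $g$ is nonzero at the point with $Y$-coordinates $(1,0,\dots,0)$. So $Y_0^k$ has a nonzero coefficient in the form $Y_0^{k-\deg g}g$, which lies in $I_k\subseteq H$. Hence $H$ contains $Y_0^k$ too, contradicting $H\neq R_k$. ∎

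## 4 Low-Degree Polynomials on Random Spans

Let $W$ be a finite-dimensional space over $\mathbb{F}$. A function $W\to\mathbb{F}$ has *degree at most $d$* if it is given by a polynomial of degree at most $d$ in linear coordinates on $W$. It is *nonzero* if it takes some nonzero value. We use the Schwartz–Zippel lemma in the following form, which is the minimum distance of Reed–Muller codes [KLP68].

**Fact 5** *A nonzero function $\mathbb{F}^m\to\mathbb{F}$ of degree at most $d$ vanishes on at most an $s(d,q)$ fraction of $\mathbb{F}^m$.*

**Lemma 6** *Let $z_1,\dots,z_{dt}$ be independent random vectors in $W$, with $\Pr[z_j\notin H]\ge p$ for every $j$ and every proper subspace $H$. Let $Q:W\to\mathbb{F}$ be a nonzero function of degree at most $d$. Then*
$$\Pr\big[\,Q\text{ vanishes on all of }\mathrm{span}(z_1,\dots,z_{dt})\,\big]\ \le\ d(1-p)^t .$$

**Proof:** We use induction on $d\ge0$. If $Q$ is constant, as it is for $d=0$, the probability is $0$. Otherwise
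$$H=\{h\in W: Q(w+\lambda h)=Q(w)\text{ for all }w\in W,\ \lambda\in\mathbb{F}\}$$
is a proper subspace. Except with probability at most $(1-p)^t$, one of $z_1,\dots,z_t$ lies outside $H$. Fix such an outcome of $z_1,\dots,z_t$. For some multiple $h$ of that vector, the function
$$Q'(w)=Q(w+h)-Q(w)$$
is nonzero, and it has degree at most $d-1$. By induction, except with probability at most $(d-1)(1-p)^t$, the span of the other $(d-1)t$ vectors contains a point $w$ with $Q'(w)\ne0$. Then $Q$ is nonzero at $w$ or at $w+h$, and both points lie in the full span. ∎

## 5 The Reduction from 3SAT

Fix a rational $\eta\in(0,1)$ with $2\eta\le\min(\varepsilon,\delta)$. For an integer $r\geq 1$, put $p=\rho^r/9$ and $t=\lceil p^{-1}\ln(d/\eta)\rceil$. Since $\theta<\rho$, we have $t\theta^r\to0$ as $r\to\infty$. So we can fix $r$, depending only on $q,d,\eta$, such that
$$dt\,\theta^r\le\eta\qquad\text{and}\qquad d(1-p)^t\le\eta. \tag{2}$$

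Given $\varphi$, let $W=R_r/I_r$. If $X_0^r\in I_r$, then the equations have no common zero with $a_0=1$, so $\varphi$ is unsatisfiable and we *reject* it. Otherwise we find, by Gaussian elimination, forms $B_1,\dots,B_N\in R_r$ that together with $X_0^r$ give a basis of $W$.

> **Algorithm 1** SAMPLING A POINT-VALUE PAIR:
>
> 1. Let each of $z_1,\dots,z_{dt}$ be a product of $r$ random linear forms, and pick $\lambda_1,\dots,\lambda_{dt}\in\mathbb{F}$ uniformly. All choices are independent.
> 2. Let $w=\sum_j\lambda_jz_j$, and write $w\equiv\sum_{i=1}^N x_iB_i-yX_0^r \pmod{I_r}$.
> 3. Output $\langle\mathbf{x},y\rangle$.

Let $\mathcal{L}$ be the list of outputs over all $(q|K|^{2r})^{dt}$ equally likely choices in Step 1. Since $q,r,d,t$ are constants and $\dim R_r\le(n+1)^r$, the list is computable in deterministic polynomial time.

**Theorem 7** *If $\varphi$ is satisfiable, some linear polynomial has agreement at least $1-\eta$ with $\mathcal{L}$.*

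**Proof:** Let $\mathbf{a}$ be a common zero of the equations with $a_0=1$, and let $P(\mathbf{x})=\sum_iB_i(\mathbf{a})x_i$. Every form in $I_r$ vanishes at $\mathbf{a}$, so $P(\mathbf{x})-y=w(\mathbf{a})$. By Part 1 of Lemma 3, each $z_j(\mathbf{a})$ is nonzero with probability at most $\theta^r$. Hence $\Pr[w(\mathbf{a})\ne0]\le dt\,\theta^r\le\eta$. ∎

**Theorem 8** *If $\varphi$ is unsatisfiable, every polynomial $P$ of degree at most $d$ has agreement at most $s(d,q)+\eta$ with $\mathcal{L}$.*

**Proof:** Define $Q:W\to\mathbb{F}$ by $Q(\sum_i x_iB_i-yX_0^r)=P(\mathbf{x})-y$. This is a nonzero function of degree at most $d$, and the agreement of $P$ is $\Pr[Q(w)=0]$. By Lemma 4, the image of each $z_j$ in $W$ lies outside any given proper subspace with probability at least $p$. By Lemma 6 and (2), except with probability at most $\eta$ over the $z_j$, the function
$$(\lambda_1,\dots,\lambda_{dt})\mapsto Q\Big(\sum_j\lambda_jz_j\Big)$$
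is nonzero. In that case it vanishes with probability at most $s(d,q)$, by Fact 5. ∎

It remains to meet the convention that repeated points carry the same label. As in [GKS10], we do this by a vote.

**Proof of Theorems 1 and 2:** Give all copies of each point in $\mathcal{L}$ the label that is most frequent at that point, breaking ties arbitrarily. Every function of $\mathbf{x}$ errs on at least as many pairs of $\mathcal{L}$ as this step changes. So if more than an $\eta$ fraction of the pairs change, then $\varphi$ is unsatisfiable by Theorem 7, and we reject it.

Otherwise we output the relabeled list. Each agreement has moved by at most $\eta$. By Theorems 7 and 8, the output is a YES instance if $\varphi$ is satisfiable and a NO instance if it is not.

To reject, in either place, we output a fixed NO instance. One exists by counting. A random function $\mathbb{F}^M\to\mathbb{F}$ has agreement above $1/q+\eta$ with a given polynomial with probability at most $\exp(-2\eta^2q^M)$, and there are at most $q^{(M+1)^d}$ polynomials of degree at most $d$. So for a large constant $M$, the table of some function has agreement at most $1/q+\eta\le s(d,q)+\delta$ with all of them. ∎

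## References

[AGHP92] N. Alon, O. Goldreich, J. Håstad, and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*, 3(3):289–304, 1992.

[AK14] P. Austrin and S. Khot. A simple deterministic reduction for the gap minimum distance of code problem. *IEEE Transactions on Information Theory*, 60(10), 2014. arXiv:1010.1481.

[BGGS16] A. Bhattacharyya, A. Gadekar, S. Ghoshal, and R. Saket. On the hardness of learning sparse parities. In *Proc. European Symposium on Algorithms*, 2016. Full version: arXiv:1511.08270.

[BGLR25] V. Bhattiprolu, V. Guruswami, E. Lee, and X. Ren. Inapproximability of finding sparse vectors in codes, subspaces, and lattices. arXiv:2410.02636, 2025.

[BGR25] V. Bhattiprolu, V. Guruswami, and X. Ren. PCP-free APX-hardness of nearest codeword and minimum distance. arXiv:2503.11131, 2025.

[BV07] A. Bogdanov and E. Viola. Pseudorandom bits for polynomials. In *Proc. 48th IEEE Symp. on Foundations of Computer Science*, 2007.

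[GKS10] P. Gopalan, S. Khot, and R. Saket. Hardness of reconstructing multivariate polynomials over finite fields. *SIAM J. Comput.*, 39(6):2598–2621, 2010.

[GRT26] V. Guruswami, X. Ren, and S. Tang. Strong inapproximability for a promise rank problem. arXiv:2605.11545, 2026.

[Hås01] J. Håstad. Some optimal inapproximability results. *J. ACM*, 48(4):798–859, 2001.

[Kho08] S. Khot. Optimal hardness for polynomial reconstruction. Manuscript, 2008.

[KLP68] T. Kasami, S. Lin, and W. W. Peterson. New generalizations of the Reed–Muller codes, Part I: Primitive codes. *IEEE Transactions on Information Theory*, 14(2):189–199, 1968.

[KS14] S. Khot and R. Saket. Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors. In *Proc. 55th IEEE Symp. on Foundations of Computer Science*, 2014.

[Lov08] S. Lovett. Unconditional pseudorandom generators for low degree polynomials. In *Proc. 40th ACM Symposium on the Theory of Computing*, pages 557–562, 2008.

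[Vio09] E. Viola. The sum of $d$ small-bias generators fools polynomials of degree $d$. *Computational Complexity*, 18(2):209–217, 2009.

## A Optimal Soundness

If Viola's theorem is used in place of Section 4, as in Khot's argument, the same reduction gives the optimal bound. The bound for $q=2$ is due to Khot [Kho08].

**Theorem 9** *Theorem 2 holds with $1/q$ in place of $s(d,q)$.*

Suppose that $\varphi$ is unsatisfiable and is not rejected. The vector $w\in W$ in Algorithm 1 is a sum $S_1+\dots+S_d$ of independent copies of $S=\sum_{j=1}^t\lambda_jz_j$. Fix a nontrivial additive character $\chi$ of $\mathbb{F}$. The characters of $W$ are the functions $\chi\circ L$ with $L:W\to\mathbb{F}$ linear. For $L\ne0$, averaging over the $\lambda_j$ and applying Lemma 4 gives
$$\mathbb{E}\,\chi(L(S))=\Pr[L(z_1)=\dots=L(z_t)=0]\le(1-p)^t\le\eta. \tag{3}$$

Let $U$ be uniform in $W$. Put $\beta_0=0$ and $\beta_k=(\eta^2+3\beta_{k-1})^{1/2}$. The next lemma is Viola's theorem [Vio09]. We include his argument, with its two cases merged, to cover every finite field.

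**Lemma 10** *If $Q:W\to\mathbb{F}$ has degree at most $k$, then*
$$\big|\,\mathbb{E}\,\chi(Q(S_1+\dots+S_k))-\mathbb{E}\,\chi(Q(U))\,\big|\le\beta_k .$$

**Proof:** The case $k=0$ is trivial. For $k\ge1$, let $G=\chi\circ Q$ and $Z=S_1+\dots+S_{k-1}$. Let $S',U'$ be copies of $S,U$, with $Z,S,S',U,U'$ independent. Put $\sigma=\mathbb{E}\,G(Z+S)$ and $\mu=\mathbb{E}\,G(U)$.

For fixed $h,h'$, the function $u\mapsto Q(u+h)-Q(u+h')$ has degree at most $k-1$. By induction,
$$\Big|\,\mathbb{E}\big[G(Z+h)\overline{G(Z+h')}\big]-\mathbb{E}\big[G(U+h)\overline{G(U+h')}\big]\Big|\le\beta_{k-1}. \tag{4}$$
Averaging (4) over $(h,h')=(S,U')$ gives $\big|\sigma\bar\mu-|\mu|^2\big|\le\beta_{k-1}$. Next, Cauchy–Schwarz and (4) averaged over $(h,h')=(S,S')$ give
$$|\sigma|^2\le\mathbb{E}_Z\big|\mathbb{E}_S\,G(Z+S)\big|^2\le\mathbb{E}_U\big|\mathbb{E}_S\,G(U+S)\big|^2+\beta_{k-1}.$$
By Parseval's identity and (3),
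$$\mathbb{E}_U\big|\mathbb{E}_S\,G(U+S)\big|^2=\sum_L|\widehat G(L)|^2\,\big|\mathbb{E}\,\chi(L(S))\big|^2\le|\mu|^2+\eta^2.$$
Therefore $|\sigma-\mu|^2=|\sigma|^2-2\,\mathrm{Re}(\sigma\bar\mu)+|\mu|^2\le\eta^2+3\beta_{k-1}$. ∎

**Proof of Theorem 9:** Let $Q=P(\mathbf{x})-y$, as in Theorem 8. Then $Q(U)$ is uniform in $\mathbb{F}$, so $\mathbb{E}\,\chi(cQ(U))=0$ for $c\ne0$. Applying Lemma 10 to each such $cQ$ gives
$$\Pr[Q(w)=0]=\frac1q\sum_{c\in\mathbb{F}}\mathbb{E}\,\chi(cQ(w))\le\frac1q+\beta_d .$$
Relabeling adds at most $\eta$ to the agreement, and the fixed NO instance has agreement at most $1/q+\eta$. Since $\beta_d\to0$ as $\eta\to0$, we may choose $\eta$ in Section 5 so that also $\beta_d+\eta\le\delta$. The YES case is unchanged. ∎
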